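\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\good}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{The Implicit Bias of Instability:\\ SGD Holds Shallow ReLU Networks Below the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minima-stability account of implicit bias rests on the hypothesis that training with step size $\eta$ ends up where the sharpness is at most $2/\eta$. We prove this hypothesis for the nonlinear, nonsmooth dynamics of multi-pass SGD on single hidden-layer networks. The setting is regression with noisy labels and the Huber loss, with the batch size, the Huber threshold and $1/\eta$ at least polylogarithmic in the sample size $n$. Nothing is assumed about the trajectory, and the initial sharpness may exceed $2/\eta$ by a superpolynomial factor. After a burn-in, and for $\exp(\eta^{-1/3})$ further iterations, the sharpness is at most $(2+\delta)/\eta$ at all but a $\delta$ fraction of the iterates, and the squared parameter norm is $O(1/\eta)$ at every iterate. Every one of these iterates therefore has generalization gap $\tilde O(1/(\eta\sqrt n))$, without weight decay, step size decay or early stopping. The result covers leaky ReLU networks with biases and bias-free ReLU networks on centered inputs. For ReLU networks with biases we prove the sharpness bound over a shorter horizon. We also show that the iterate of least training loss approaches the optimal risk for targets in the random feature space. Finally, with two hidden layers the stability condition alone implies no smoothness: stable solutions at one fixed step size are dense in $L^1$.
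\end{abstract}

\section{Introduction}
A wide ReLU network trained with small steps can fit arbitrary labels \cite{du19}. When the labels are noisy, its training loss then says nothing about its test loss. Larger steps are widely believed to prevent this, and the leading explanation is dynamical stability: the linearized dynamics are repelled from any minimum whose sharpness exceeds $2/\eta$.

Mulayoff et al.\ \cite{mulayoff} and Nacson et al.\ \cite{nacson} translated this condition to function space. They showed that a linearly stable, twice differentiable, interpolating shallow ReLU network satisfies
\begin{equation}\label{eq:nacson}
\norm{f}_{\mathcal R,g}\le \frac1\eta-\frac12,
\end{equation}
where $\norm{f}_{\mathcal R,g}$ is a data-weighted $L^1$ norm of the Laplacian of $f$ in Radon space. Qiao et al.\ \cite{qiao} and Liang et al.\ \cite{liang1,liang2} allowed noisy labels and derived generalization bounds.

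These theorems describe a \emph{set of parameters}. That the algorithm is found in this set is taken as a hypothesis, supported by experiments \cite{cohen21} and called ``below the edge of stability'' in \cite{qiao,liang2}. Linearization cannot justify it. With noisy labels and a constant step size, SGD need not converge. Its iterates keep crossing points where the loss is not differentiable. And being repelled from sharp regions does not imply arriving at flat ones.

In this paper we prove the hypothesis. In Sec.~\ref{sec:main} we show that, after a burn-in and for $\exp(\eta^{-1/3})$ iterations, SGD on the Huber loss satisfies
\begin{equation}
\text{sharpness}\le\frac{2+\delta}{\eta}\ \text{ at most iterates},\qquad
|\text{test loss}-\text{training loss}|=\tilde O\Big(\frac1{\eta\sqrt n}\Big)\ \text{ at all iterates}.
\end{equation}
The conditions concern only the data distribution, the initialization and the hyperparameters. The proof shows that instability is itself the regularizer. Above the threshold, sampling noise is amplified into a large loss, and a large loss shrinks the weights.

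In Sec.~\ref{sec:learn} we deduce an end-to-end learning guarantee in which the step size is the only capacity control. In Sec.~\ref{sec:depth} we show that the passage from sharpness to smoothness fails completely once a second hidden layer is added.

\section{Background: SGD and sharpness}\label{sec:background}
We consider networks of any width $k$,
\begin{equation}
f_\theta(x)=\sum_{i=1}^k a_i\,\sigma(w_i^\top x),\qquad \sigma(z)=\max\{z,\alpha z\},\qquad \theta=(a_i,w_i)_{i\le k},
\end{equation}
with $x\in\R^d$ and $0\le\alpha<1$. The ReLU is the case $\alpha=0$. Hidden biases are included by giving $x$ a constant coordinate. Gradients are taken with respect to $\theta$, using $\sigma'(z)=1$ for $z>0$ and $\sigma'(z)=\alpha$ otherwise.

The loss is the Huber loss with threshold $H$. That is, $\ell(r)=r^2/2$ for $|r|\le H$, and $\ell(r)=H|r|-H^2/2$ otherwise. Training with it amounts to training with the quadratic loss while clipping residuals at $\pm H$. Given independent samples $(x_j,y_j)_{j\le n}$ from a distribution $P$, write $\E_n$ and $\PP_n$ for empirical averages and frequencies, and let
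\[
\loss(\theta)=\E_n\,\ell(f_\theta(x)-y),\qquad \loss_P(\theta)=\E_P\,\ell(f_\theta(x)-y).
\]
At each iteration SGD draws $B$ training points, independently and uniformly. With $\hat\E_t$ denoting the average over this batch, the update is
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta\,\hat\E_t\big[\ell'(f_{\theta_t}(x)-y)\,\nabla f_{\theta_t}(x)\big].
\end{equation}

\begin{definition}[Sharpness]
Let $G(\theta)=\E_n[\nabla f_\theta\nabla f_\theta^\top]$. The sharpness at $\theta$ is $S(\theta)=\lambda_{\max}(G(\theta))$.
\end{definition}

This quantity is defined at every $\theta$. At a twice differentiable interpolating minimum, $G$ is the Hessian, and linear stability requires $S\le2/\eta$ \cite[Lemma 1]{mulayoff}. At any other point where the Hessian exists, $\lambda_{\max}(\nabla^2\loss)\le S+H$. In our regime $H$ is negligible compared with $\delta/\eta$, so the bounds below transfer to the Hessian.

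\section{SGD enforces the stability condition}\label{sec:main}
Fix $M\ge2$. The first assumption says that the inputs do not concentrate near a hyperplane and that the labels are noisy.

\begin{assumption}\label{as:data}
Almost surely $\norm x\le1$ and $|y|\le1$. For all unit vectors $v$ and all $t\ge0$ we have $P(|v^\top x|\le t)\le Mt$. Given $x$, the label $y$ has a density bounded by $M$.
\end{assumption}

The second says that no neuron can be nearly silent on the whole distribution.

\begin{assumption}\label{as:active}
For all unit vectors $v$ we have $\E_P[\sigma(v^\top x)\,v^\top x]\ge1/M$.
\end{assumption}

The initialization $\theta_0$ is any point of the cone $\cone=\{\theta:|a_i|\le\norm{w_i}\text{ for all }i\}$, chosen independently of the sample. Let $\delta\in(0,1/2)$, $n\ge3$ and $\Lambda=M\delta^{-1}\log n$. We work in the regime
\begin{equation}\label{eq:regime}
H\ge\Lambda^{C_0},\qquad B\ge H^{10},\qquad \eta\le H^{-10},\qquad
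n\ge H^{10}B^2\eta^{-2}\big(d+\log(2+\norm{\theta_0})\big),
\end{equation}
where $C_0$ is a sufficiently large absolute constant. We have not optimized the exponents. No condition bounds the step size in terms of the curvature, so $\eta S(\theta_0)$ may be enormous. The letter $C$ denotes absolute constants.

\begin{theorem}[SGD stays below the edge of stability]\label{thm:main}
Let Assumptions \ref{as:data} and \ref{as:active} and condition \eqref{eq:regime} hold. Put
\[
t_0=\big\lceil H^2\sqrt B\,\eta^{-2}\log(2+\norm{\theta_0})\big\rceil,
\]
and let $T$ be an integer with $\eta^{-2}\le T\le\exp(\eta^{-1/3})$. With probability at least $1-\delta$ over the sample and the batches, the following hold on the interval $t_0\le t<t_0+T$.
\begin{enumerate}
\item[(i)] $S(\theta_t)\le(2+\delta)/\eta$ for all but at most $\delta T$ values of $t$.
\item[(ii)] $\norm{\theta_t}^2\le32M^2/\eta$ for every $t$.
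\item[(iii)] $|\loss_P(\theta_t)-\loss(\theta_t)|\le CM^2H\,\eta^{-1}\sqrt{\log n/n}$ for every $t$.
\item[(iv)] At most a $\delta$ fraction of the $BT$ sampled residuals are clipped.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:main}. Part (i) recovers the threshold of the linear theory, including its constant, however many eigenvalues lie near or above it. Part (iii) does not deteriorate with the width or the number of epochs.

For example, fix $M$, $d$ and $\delta$, and initialize with $\norm{w_i}=1$, so that the width enters only through $\log k$. We may take $H$, $B$ and $1/\eta$ polylogarithmic in $n$. The generalization gap is then $\tilde O(n^{-1/2})$ for superpolynomially many epochs. Taking $\eta=n^{-1/4}$ instead gives a gap of $\tilde O(n^{-1/4})$ for $\exp(n^{1/12})$ iterations.

\subsection{Dynamical interpretation}
The proof uses the potential
\begin{equation}\label{eq:W}
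W(\theta)=\eta\norm\theta^2-\tfrac32\eta^2\loss(\theta),
\end{equation}
in which the loss has a \emph{negative} sign. Let $r=f_\theta(x)-y$ and $Q=\E_n[r\,\ell'(r)]$, so that $\loss\le Q\le2\loss$. By homogeneity, a step lowers $\norm\theta^2$ by about $4\eta Q$ to first order, and raises it by the squared step length. Since $\ell$ is even and convex, the squared step length can exceed about $2\eta Q$ only if the loss goes up, and $W$ records that increase with a minus sign. Up to minibatch noise, $W$ thus decreases whenever the loss is large, at any sharpness (Lemma~\ref{lem:diss}).

Conversely, suppose $\eta S\ge2+\delta$. Two nearby runs that share their batches separate exponentially as long as both have moderate loss. Their steps are bounded, so the loss must become large within $O(\delta^{-1}\log n)$ iterations, with constant probability (Lemma~\ref{lem:inst}). Each visit above the threshold therefore removes much more potential than an ordinary step can add, and such visits must be rare.

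\subsection{Function space interpretation}
For networks with biases, the \emph{unweighted} $\mathcal R$-norm of \cite{ongie} is at most $\sum_i|a_i|\norm{w_i}\le\norm\theta^2/2$. For leaky ReLU networks, Thm.~\ref{thm:main}(ii) hence gives $\norm{f_{\theta_t}}_{\mathcal R}\le16M^2/\eta$ throughout the interval.

Plain ReLU networks with biases violate Assumption~\ref{as:active}, and (ii) can fail for them, since a dead neuron never moves. The sharpness bound survives in the following form (proof in App.~\ref{app:bias}).

\begin{theorem}[ReLU networks with biases]\label{thm:bias}
Let Assumption \ref{as:data} and condition \eqref{eq:regime} hold, and let $T\ge\eta^{-2}$. Let $\tau_M$ be the first time at which $\eta\norm{\theta_t}^2>M$. With probability at least $1-\delta$, at most $\delta T$ of the times $t<\min\{T,\tau_M\}$ have $S(\theta_t)>(2+\delta)/\eta$. Moreover,
\[
\PP(\tau_M\le T)\le\frac{\eta\norm{\theta_0}^2+10\eta^2T}{M}+\frac4n .
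\]
\end{theorem}

Assumption~\ref{as:data} remains true when $M$ is increased, and \eqref{eq:regime} permits $M$ to be a small power of $1/\eta$. The stopping time can then be ignored for $\eta^{-2-c}$ iterations, with $c>0$ an absolute constant, provided $\norm{\theta_0}^2\le\eta^{-1-c}$.

The computation behind \cite[Lemma 3]{nacson} shows, without using interpolation, that $S(\theta)\ge\norm{\E_n\nabla f_\theta}^2\ge2\norm{f_\theta}_{\mathcal R,g}$.\footnote{There the constant coordinate equals $1$. Dividing the inputs by $\varrho$, and multiplying $\theta$ by $\sqrt\varrho$ and $\eta$ by $\varrho$, changes neither the predictors nor $\eta S$. The term $-1/2$ in \eqref{eq:nacson} comes from an output bias, which our networks do not have.} So at all the times for which Thm.~\ref{thm:bias} bounds the sharpness,
\begin{equation}
\norm{f_{\theta_t}}_{\mathcal R,g}\le\frac{1+\delta/2}{\eta}.
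\end{equation}
This is \eqref{eq:nacson} for the iterates themselves, with no assumption of convergence, interpolation, differentiability or linear stability.

\subsection{Examples}
If $P(|v^\top x|\le t)\le M_1t$ for all $t$, then integrating the tail gives $\E_P|v^\top x|\ge1/(2M_1)$. Assumption~\ref{as:active} follows in two standard cases.

\paragraph{Example 1: Leaky ReLU with biases.} Let $x=(\tilde x,1)/\sqrt2$, where $\norm{\tilde x}\le1$ and all one-dimensional marginals of $\tilde x$ have density at most $M_0$. Then one can take $M_1=8M_0$. Since $z\sigma(z)\ge\alpha z^2$, Assumption~\ref{as:active} holds for $M\ge4M_1^2/\alpha$.

\paragraph{Example 2: Bias-free ReLU on centered inputs.} If $\E_Px=0$, then $\E_P(v^\top x)_+\ge1/(4M_1)$, so Assumption~\ref{as:active} holds for $M\ge16M_1^2$. For the uniform distribution on the ball or the sphere, $M_1=O(\sqrt d)$. All requirements in \eqref{eq:regime} are then polynomial in the dimension.

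\section{The step size replaces early stopping}\label{sec:learn}
A small generalization gap is useful only if training also makes progress. Consider the rule that runs SGD for as long as one likes and returns the iterate $\hat\theta$ of least \emph{training} loss. If SGD were able to interpolate, this rule would select an interpolator of the noise. In our regime it learns (proof in App.~\ref{app:learn}).

\begin{theorem}\label{thm:learn}
Initialize with $a_i=0$ and $w_i=(k\sqrt\eta)^{-1/2}v_i$, where the $v_i$ are drawn independently from a distribution $\pi$ on the unit sphere. Let the hypotheses of Thm.~\ref{thm:main} hold. Suppose the population loss is minimized, over all measurable predictors, by $f^*(x)=\E_{v\sim\pi}[h(v)\sigma(v^\top x)]$ with $\E_\pi h^2\le A^2$. Denote the minimum by $\loss^*$, and let $\hat\theta$ minimize $\loss$ over $\{\theta_t:0\le t<T\}$. Then, with probability at least $1-\delta$,
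\[
\loss_P(\hat\theta)-\loss^*\le\frac C\delta\left(MH^2(1+A^2)\sqrt\eta+\frac{HA}{\sqrt k}+\frac{M^2H}{\eta}\sqrt{\frac{\log n}{n}}\right).
\]
\end{theorem}

With $\eta=n^{-1/3}$ and polylogarithmic $H$ and $B$, the excess risk is $\tilde O(n^{-1/6})$ for every width $k\ge n^{1/3}$ and every horizon $n^{2/3}\le T\le\exp(n^{1/9})$. We do not claim that this rate is optimal.

\section{With two hidden layers, stability implies no smoothness}\label{sec:depth}
Nacson et al.\ \cite{nacson} exhibited a function that stable shallow networks cannot approximate, but that a stable two hidden-layer network represents. In fact stable two hidden-layer networks approximate everything, at a step size independent of the target and the data (proof in App.~\ref{app:depth}).

\begin{proposition}\label{prop:depth}
Let $x_1,\dots,x_n\in[-1,1]^d$ be distinct, let $|y_j|\le1$, and let $p\in L^1([-1,1]^d)$ and $\varepsilon>0$. There is a two hidden-layer ReLU network $f$ with hidden biases that interpolates the data, has no vanishing pre-activation at a training point, and satisfies
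\[
\norm{f-p}_{L^1([-1,1]^d)}\le\varepsilon,\qquad \max_j\norm{\nabla f(x_j)}^2\le3 .
\]
\end{proposition}

At this minimum every minibatch Hessian has its eigenvalues in $[0,3]$. Every linearized SGD step is therefore non-expansive, for all batch sizes and all $\eta\le2/3$. An analogue of Thm.~\ref{thm:main}(iii) for deep networks would need information beyond sharpness.

\section{Related work}
The closest works are \cite{mulayoff,nacson,qiao,liang1,liang2}, which derive regularity or generalization from the sharpness bound that we prove. Wu and Su \cite{wusu} bound the path norm of interpolating two-layer ReLU networks that are linearly stable for SGD. Chemnitz and Engel \cite{chemnitz} connect linear and nonlinear stability locally, near interpolating minima of smooth models.

Damian et al.\ \cite{damian} identified the self-stabilization of gradient descent. Their theorem concerns smooth losses with one unstable eigenvalue, under assumptions along a reference trajectory. Liao et al.\ \cite{liao} adapt that framework to SGD. Central flows \cite{cohen25} model several unstable eigenvalues of smooth losses; see \cite{berthier,averaging} for asymptotic derivations. Litman \cite{litman} telescopes the loss change to show that, for $C^2$ losses that stay bounded along the trajectory, an average of the curvature \emph{in the step direction} approaches $2/\eta$. This bounds the top eigenvalue from below, whereas implicit bias requires a bound from above. To our knowledge, none of these analyses covers ReLU networks on general data from a general initialization.

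Algorithmic stability gives generalization bounds for nonconvex multi-pass SGD \cite{hardt}, and has been refined for homogeneous networks \cite{ma26}. Those bounds rely on decaying effective step sizes and grow polynomially with the number of iterations.

Several of our tools are borrowed. The update of the squared norm drives the catapult analysis of \cite{lewkowycz} and is a form of the fluctuation-dissipation relation of \cite{yaida}. The invariance of $\cone$ is a discrete version of layer balancing \cite{du18}. Coupling two runs to prove escape is an idea of Jin et al.\ \cite{jin} for saddle points, and our confinement argument is Hajek's drift method \cite{hajek}. Prop.~\ref{prop:depth} uses gradients with disjoint supports, as do the flat memorizing networks of \cite{wen,liang2}.

\section{Conclusion}
We proved that large-batch SGD on the Huber loss brings a shallow network below the edge of stability and keeps it there for most of a very long run. The step size then bounds the norm of the network and its generalization gap at every iterate. In this setting the implicit bias of minima stability is a property of the algorithm, and no longer a hypothesis about it. App.~\ref{app:disc} lists the cases that remain open.

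\appendix

\section{Additional discussion}\label{app:disc}
\paragraph{The quadratic loss.} SGD on the quadratic loss coincides with \eqref{eq:sgd} until a sampled residual exceeds $H$. So, with probability $1-\delta$, it either meets such a residual or satisfies all conclusions of Thm.~\ref{thm:main}. We do not prove that it avoids the first alternative.

\paragraph{The batch size.} A large batch makes the minibatch dynamics close to the full-batch ones, while its remaining noise excites the unstable direction. Neither $B=1$ nor deterministic gradient descent is covered.

\paragraph{ReLU with biases.} We do not know whether Thm.~\ref{thm:bias} extends to the horizon of Thm.~\ref{thm:main}. For these networks the bound (iii) cannot be deduced from (i), because flat networks can interpolate arbitrary labels on the sphere \cite{liang2}.

\paragraph{What is not claimed.} We do not show that the sharpness rises to $2/\eta$, or that the last iterate has near-optimal training loss.

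\section{Notation and preliminary estimates}\label{app:prelim}
We write $X\lesssim Y$ if $X\le\Lambda^cY$ for an absolute constant $c$. As $\Lambda\ge4$, this absorbs absolute constants and fixed powers of $M$, $1/\delta$ and $\log n$. The notation is used finitely many times, with exponents that do not depend on $C_0$. We fix $C_0$ so large that every implied factor is at most $H^{1/10}$. Set
\[
\kappa=\frac1{8M^2},\qquad \zeta=\frac{\kappa}{32M},\qquad \xi=\frac\eta B,\qquad K=\lceil4\delta^{-1}\log n\rceil+1 .
\]
Then $1/\kappa$, $1/\zeta$ and $K$ are all $\lesssim1$. For a parameter $\theta$, let
\[
r=f_\theta(x)-y,\qquad s=\ell'(r),\qquad Q(\theta)=\E_n[sr],\qquad N(\theta)=\eta\norm\theta^2 .
\]
We have $|s|\le H$, and pointwise
\begin{equation}\label{eq:sr}
sr\ \ge\ \max\big\{\ell(r),\ s^2,\ |r|-1,\ H^2\one\{|r|>H\}\big\}.
\end{equation}
Call $\theta$ \emph{noisy} if $\PP_n(|r|\le\zeta)\le\kappa/4$.

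\paragraph{Elementary facts.} The $i$th block of $\nabla f_\theta(x)$ is $(\sigma(w_i^\top x),\,a_i\sigma'(w_i^\top x)x)$. Hence, for $\norm x\le1$,
\begin{equation}\label{eq:basic}
\norm{\nabla f_\theta}\le\norm\theta,\qquad \theta^\top\nabla f_\theta=2f_\theta,\qquad
|f_{\theta'}-f_\theta|\le\max\{\norm\theta,\norm{\theta'}\}\,\norm{\theta'-\theta}.
\end{equation}
A step from $\theta$ thus has length at most $\eta H\norm\theta$. During $K$ steps from $\theta$, the iterates stay within distance $2K\eta H\norm\theta\le\norm\theta/2$ of $\theta$. In particular, if $N(\theta)\le5/\kappa$, then $N$ changes by less than $1$ during these steps. Also $\loss\le H(\norm\theta^2/2+1)$, so the potential \eqref{eq:W} satisfies
\begin{equation}\label{eq:WN}
N-\eta H(N+1)\le W\le N .
\end{equation}

SGD preserves $\cone$. Indeed, let $q=\hat\E_t[s\,\sigma'(w_i^\top x)x]$, so that $\eta\norm q\le1$. The update is $a_i^+=a_i-\eta w_i^\top q$ and $w_i^+=w_i-\eta a_iq$, and Cauchy--Schwarz gives
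\[
\norm{w_i^+}^2-(a_i^+)^2\ge(1-\eta^2\norm q^2)(\norm{w_i}^2-a_i^2).
\]

\begin{lemma}[Typical samples]\label{lem:sample}
Under Assumption \ref{as:data} and \eqref{eq:regime}, the following event $\good$ has probability at least $1-4/n$.
\begin{enumerate}
\item[(a)] $\PP_n(|v^\top x|\le t)\le Mt+\xi$ for all unit $v$ and all $t\ge0$.
\item[(b)] Every $\theta$ with $N(\theta)\le5/\kappa$ is noisy.
\item[(c)] Every such $\theta$ satisfies $|\loss_P(\theta)-\loss(\theta)|\le CM^2H\eta^{-1}\sqrt{\log n/n}$.
\item[(d)] If Assumption \ref{as:active} holds, then $S(\theta)\ge\kappa\norm\theta^2$ for all $\theta\in\cone$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two standard bounds \cite[Ch.~4--5]{wainwright}, each valid with probability $1-1/n$. First, over a class of sets of VC dimension $O(d)$, we have $\sup|\PP_n-P|\le C\sqrt{(d+\log n)/n}$. Second, let $\mathcal F$ be a class bounded by $b$, with Rademacher complexity at most $Cb/\sqrt n$. If $\phi$ is $1$-Lipschitz in its first argument and $|\phi(0,y)|\le1$, then
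\begin{equation}\label{eq:rad}
\sup_{f\in\mathcal F}|(\E_n-\E_P)\,\phi(f(x),y)|\le C(1+b)\sqrt{\log n/n}.
\end{equation}
This applies to the linear functions $v^\top x$ with $b=1$. It also applies to the networks with $\norm\theta^2\le b$, which lie in $b/2$ times the symmetric convex hull of the unit neurons \cite{neyshabur}.

Slabs have VC dimension $O(d)$, and $\sqrt{d/n}\le H^{-5}\xi$. This gives (a). For (b), apply \eqref{eq:rad} with $b=5/(\kappa\eta)$ and $\phi=\min\{\zeta,(2\zeta-|f-y|)_+\}$. We get that $\PP_n(|r|\le\zeta)$ exceeds $P(|r|\le2\zeta)\le4M\zeta=\kappa/8$ by an amount $\lesssim1/(\eta\sqrt n)\le H^{-5}$. For (c), take $\phi=\ell(f-y)/H$.

For (d), apply \eqref{eq:rad} to linear functions with $\phi(z)=z\sigma(z)/2$ on $[-1,1]$. This gives $\E_n[\sigma(v^\top x)v^\top x]\ge1/(2M)$ for all unit $v$. Any scalar function $\varphi$ satisfies $\norm{\E_n[\varphi\nabla f_\theta]}^2\le S\,\E_n\varphi^2$. Sum this over the coordinate functions of $x$, and keep only the derivatives with respect to the $a_i$:
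\[
S\ge\sum_i\norm{\E_n[\sigma(w_i^\top x)x]}^2\ge\frac1{4M^2}\sum_i\norm{w_i}^2\ge\kappa\norm\theta^2 .\qedhere
\]
\end{proof}

From now on the sample is fixed in $\good$, and $\E$ and $\PP$ refer to the batches, unless stated otherwise. Lemmas~\ref{lem:taylor}--\ref{lem:count} do not use Assumption~\ref{as:active}. The next lemma is our substitute for smoothness.

\begin{lemma}[Approximate smoothness]\label{lem:taylor}
Let $\theta\in\cone$, let $\theta'=\theta+D$, and let $R=f_{\theta'}-f_\theta-D^\top\nabla f_\theta$. For any function $\varphi$ on the sample with $|\varphi|\le H$,
\begin{align}
\norm{\E_n[\varphi\,(\nabla f_{\theta'}-\nabla f_\theta)]}&\le H(2M\norm D+\xi\norm\theta),\label{eq:t1}\\
\E_n\norm{\nabla f_{\theta'}-\nabla f_\theta}^2&\le2\norm D^2+2M\norm\theta\norm D+2\xi\norm\theta^2,\label{eq:t2}\\
\E_n|R|&\le2M\norm D^2+\xi\norm\theta\norm D.\label{eq:t3}
\end{align}
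\end{lemma}

\begin{proof}
Let $D_i$ be the $i$th block of $D$, and let $F_i=\{x:\sigma'(w_i^\top x)\ne\sigma'(w_i'^\top x)\}$. On $F_i$ we have $|w_i^\top x|\le\norm{D_i}$. Lemma~\ref{lem:sample}(a) and $|a_i|\le\norm{w_i}$ give
\begin{equation}\label{eq:flip}
|a_i|\,\PP_n(F_i)\le M\norm{D_i}+\xi|a_i| .
\end{equation}
The $i$th block of $\nabla f_{\theta'}-\nabla f_\theta$ has norm at most $\norm{D_i}+|a_i|\one_{F_i}$. Averaging this bound, or its square, and using \eqref{eq:flip} yields \eqref{eq:t1} and \eqref{eq:t2}.

Write $z=w_i^\top x$ and $\tilde z=w_i'^\top x$. Neuron $i$ contributes
\[
(a_i'-a_i)\big(\sigma(\tilde z)-\sigma(z)\big)+a_i\big(\sigma(\tilde z)-\sigma(z)-\sigma'(z)(\tilde z-z)\big)
\]
to $R$. Its absolute value is at most $\norm{D_i}^2+|a_i|\norm{D_i}\one_{F_i}$, and \eqref{eq:t3} follows from \eqref{eq:flip}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
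The proof rests on two lemmas, proved in App.~\ref{app:diss} and App.~\ref{app:inst}.

\begin{lemma}[Large loss lowers the potential]\label{lem:diss}
Let $\theta^+$ be the result of one step from $\theta\in\cone$, and let $X=\eta^{-1}\E\norm{\theta^+-\theta}^2$. With $Q$ and $N$ evaluated at $\theta$,
\begin{align}
X&\le\tfrac32\big(\E\loss(\theta^+)-\loss(\theta)\big)+3Q+3H^2N/B,\label{eq:X}\\
\E W(\theta^+)-W(\theta)&\le\eta^2\big(-Q/2+8+3H^2N/B\big).\label{eq:drift}
\end{align}
\end{lemma}

Call $\theta\in\cone$ \emph{unstable} if it is noisy and $\eta S(\theta)\ge\max\{2+\delta,\ \kappa N(\theta)\}$.

\begin{lemma}[Instability produces large loss]\label{lem:inst}
If $\theta_t=\theta$ is unstable, then, conditionally on the past,
\[
\E\sum_{j=0}^{K-1}Q(\theta_{t+j})\gtrsim H+\frac{N(\theta)}{\sqrt B}.
\]
\end{lemma}

Sum \eqref{eq:drift} over the $K$ steps following an unstable point $\theta_t$. The positive terms in parentheses add up to $\lesssim1+H^{-3}N(\theta_t)/\sqrt B$, so Lemma~\ref{lem:inst} gives
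\begin{equation}\label{eq:window}
\E\big[W(\theta_{t+K})\mid\theta_t\big]-W(\theta_t)\le-\eta^2\Big(1+\frac{N(\theta_t)}{H\sqrt B}\Big).
\end{equation}
The two lemmas also limit the number of unstable iterates.

\begin{lemma}[Unstable iterates are rare]\label{lem:count}
Start SGD at a point of $\cone$ with $N\le4/\kappa$, and let $\tau$ be the first time at which $N>4/\kappa$. Let $T\ge\eta^{-2}$, and let $U$ be the set of times $t<\min\{\tau,T\}$ at which $\theta_t$ is unstable. Then
\[
\E\sum_{t<\min\{\tau,T\}}Q(\theta_t)\lesssim T,\qquad \E|U|\lesssim T/H .
\]
\end{lemma}

\begin{proof}
Up to the bounded stopping time $\tau'=\min\{\tau,T\}+K$ we have $N\le5/\kappa$. Hence $3H^2N/B\le1$ and, by \eqref{eq:WN}, $|W|\lesssim1$. Optional stopping in \eqref{eq:drift} gives
\[
\E\sum_{t<\tau'}Q(\theta_t)\lesssim\eta^{-2}+T+K\lesssim T .
\]
Let $t_1$ be the first element of $U$, and let $t_{l+1}$ be its first element that is at least $t_l+K$. These are stopping times. The windows $[t_l,t_l+K)$ are disjoint, cover $U$, and lie in $[0,\tau')$. By Lemma~\ref{lem:inst}, each contributes $\gtrsim H$ to the sum above in conditional expectation. The expected number of windows is therefore $\lesssim T/H$, and each has length $K\lesssim1$.
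\end{proof}

We now prove the theorem. By Lemma~\ref{lem:sample}(d), a noisy point of $\cone$ is unstable whenever $\eta S\ge2+\delta$, and in particular whenever $N>3/\kappa$.

\paragraph{Step 1: The iterates are noisy during the burn-in.} In this step probability is over both the sample and the batches, with no conditioning on $\good$. Fix $t\le t_0$. Condition on the indices drawn before time $t$ and on the training points they select. This determines $\theta_t$, and by \eqref{eq:regime} it reveals at most $Bt_0\le\kappa n/8$ points.

The other points are independent with law $P$. Each has $|r|\le\zeta$ with probability at most $2M\zeta=\kappa/16$. By Hoeffding's inequality, the fraction of them with $|r|\le\zeta$ exceeds $\kappa/8$ with probability at most $\exp(-n\kappa^2/256)\le n^{-2}$. Since $t_0<n$, all of $\theta_0,\dots,\theta_{t_0}$ are noisy with probability at least $1-1/n$.

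\paragraph{Step 2: The norm comes down.} Fix a sample in $\good$. Let $j^*$ be the first $j$ for which $\theta_{jK}$ has $N\le3/\kappa$ or is not noisy. On $\{j^*>j\}$ the point $\theta_{jK}$ is unstable, and by \eqref{eq:WN} both $W(\theta_{jK})$ and $W(\theta_{(j+1)K})$ are at least $1$. Since $W\le N$, \eqref{eq:window} gives
\[
\E\big[W(\theta_{(j+1)K})\one\{j^*>j+1\}\big]\le\Big(1-\frac{\eta^2}{H\sqrt B}\Big)\E\big[W(\theta_{jK})\one\{j^*>j\}\big].
\]
Hence $\PP(j^*>j)\le\norm{\theta_0}^2\exp(-j\eta^2/(H\sqrt B))$. For $j=\lfloor t_0/K\rfloor$ this is at most $\norm{\theta_0}^2(2+\norm{\theta_0})^{-H/(2K)}\le1/n$. Combining with Step 1 and Lemma~\ref{lem:sample}, with probability at least $1-6/n$ the event $\good$ holds and $N(\theta_t)\le3/\kappa$ for some $t\le t_0$.

\paragraph{Step 3: The norm stays down.} Suppose $3/\kappa<N(\theta_t)\le4/\kappa$. Then $\theta_t$ is unstable, by Lemma~\ref{lem:sample}(b). Condition on $\theta_t$ and let $Y=W(\theta_{t+K})-W(\theta_t)$. By \eqref{eq:window}, $\E Y\le-\eta^2$.

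Using \eqref{eq:basic} and $sf_\theta=sr+sy\ge-H$, a single step satisfies
\[
N^+-N\le4\eta^2H+\eta^2H^2N,\qquad |N^+-N|\le3\eta HN,\qquad |\loss^+-\loss|\le2H^2N .
\]
Thus $Y_+\lesssim\eta^2H^2$ and $|Y|\lesssim\eta H$. It follows that $\E|Y|=2\E Y_++|\E Y|\lesssim H^2|\E Y|$, and so $\E Y^2\lesssim\eta H^3|\E Y|$. For $\beta=\eta^{-1/2}$ we get $\beta|Y|\le1$ and $\beta\,\E Y^2\le|\E Y|$. Therefore
\[
\E e^{\beta Y}\le1+\beta\,\E Y+\beta^2\E Y^2\le1 .
\]

Now suppose $3/\kappa<N(\theta_t)\le3/\kappa+1$, and follow $(\theta_{t+jK})_{j\ge0}$ until $N$ leaves the interval $(3/\kappa,\,4/\kappa-1]$. Along this stopped sequence $e^{\beta W}$ is a supermartingale. By \eqref{eq:WN} and $1/\kappa\ge32$, leaving through the top raises $W$ by more than $1$. So it has probability at most $e^{-\beta}$.

Recall that $N$ changes by less than $1$ in $K$ steps in this range. Every passage from $N\le3/\kappa$ to $N>4/\kappa$ thus contains such an exit, starting one step after its last visit to $\{N\le3/\kappa\}$. A union bound over the starting time shows that a passage occurs by time $t_0+T$ with probability at most
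\[
\big(n+\exp(\eta^{-1/3})\big)\exp(-\eta^{-1/2})\le1/n .
\]
Since $4/\kappa=32M^2$, this proves (ii) with probability at least $1-7/n$. Part (iii) follows from Lemma~\ref{lem:sample}(c).

\paragraph{Step 4: Counting.} On the event $N(\theta_{t_0})\le4/\kappa$, apply Lemma~\ref{lem:count} to the run started at $\theta_{t_0}$. By Markov's inequality, $|U|\le\delta T$ except with probability $\delta/4$. When (ii) holds we have $\tau\ge T$, and by Lemma~\ref{lem:sample}(b,d) the set $U$ contains every time at which $\eta S\ge2+\delta$. This proves (i).

By \eqref{eq:sr}, the expected fraction of clipped residuals in a batch drawn at $\theta$ is at most $Q(\theta)/H^2$. The first bound of Lemma~\ref{lem:count} and Markov's inequality then give (iv), except with probability $\delta/4$. The total failure probability is at most $7/n+\delta/2\le\delta$. \qed

\section{Proof of Lemma \ref{lem:diss}}\label{app:diss}
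Let $D=\theta^+-\theta$ and $\nabla\loss=\E_n[s\nabla f_\theta]$. Then $\E D=-\eta\nabla\loss$, and independence within the batch gives
\begin{equation}\label{eq:var}
X\le\eta\norm{\nabla\loss}^2+H^2N/B .
\end{equation}
The new residual is $r^+=r+D^\top\nabla f_\theta+R$. Since $\norm D\le\eta H\norm\theta$, \eqref{eq:t3} gives
\begin{equation}\label{eq:R}
\E\,\E_n|R|\le2M\eta X+\xi HN .
\end{equation}
As $\ell$ is even and convex, we may evaluate its tangent line at $r$ at the \emph{reflected} point $-r^+$:
\[
\ell(r^+)=\ell(-r^+)\ge\ell(r)+s(-r^+-r)=\ell(r)-2sr-s(r^+-r).
\]
Averaging over the sample and the batch,
\[
\E\loss(\theta^+)\ge\loss(\theta)-2Q+\eta\norm{\nabla\loss}^2-H(2M\eta X+\xi HN).
\]
With \eqref{eq:var} and $\xi\le1/B$, this yields
\[
(1-2M\eta H)X\le\E\loss(\theta^+)-\loss(\theta)+2Q+2H^2N/B .
\]
Since $2M\eta H\le1/3$, we obtain \eqref{eq:X}.

Next, by \eqref{eq:basic} and \eqref{eq:sr}, $\theta^\top\nabla\loss=2\E_n[s(r+y)]\ge2Q-2\sqrt Q$. Hence
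\[
\E N(\theta^+)-N(\theta)\le\eta^2\big(-4Q+4\sqrt Q+X\big).
\]
Substitute \eqref{eq:X} and move the loss terms to the left:
\[
\E W(\theta^+)-W(\theta)\le\eta^2\big(-Q+4\sqrt Q+3H^2N/B\big).
\]
Finally, $4\sqrt Q\le Q/2+8$. \qed

\section{Proof of Lemma \ref{lem:inst}}\label{app:inst}
Shift time so that the run starts at $\theta$ at time $0$. Write $\rho=\norm\theta$, and let $G$, $S$ and $N$ denote the values at $\theta$. Let $v$ be a top unit eigenvector of $G$. The proof has three steps:
\begin{enumerate}
\item The minibatch gradient has a non-negligible component along $v$ (App.~\ref{app:seed}).
\item With probability at least $1/1024$, some $t<K$ has $Q(\theta_t)>H$ (App.~\ref{app:couple}).
\item $Q(\theta)+\E Q(\theta_1)+1\gtrsim N/\sqrt B$ (App.~\ref{app:onestep}).
\end{enumerate}
Since $Q\ge0$, the last two statements imply the lemma.

\subsection{Sampling noise excites the top direction}\label{app:seed}
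Let $u=v^\top\nabla f_\theta$ and $Z=su$. Then $|u|\le\rho$ and $\E_nu^2=S\ge\kappa\rho^2$. Because $\theta$ is noisy,
\begin{equation}\label{eq:Z}
\E_nZ^2\ge\zeta^2\big(S-\kappa\rho^2/4\big)\gtrsim\rho^2,\qquad |Z|\le H\rho .
\end{equation}

We need the following fact. Let $\bar Y$ be the mean of $B$ independent copies of a variable $Y$ with $\sup Y^2\le B\,\E Y^2$. Then
\begin{equation}\label{eq:pz}
\PP\big(\bar Y^2\ge\tfrac12\E\bar Y^2\big)\ge1/256 .
\end{equation}
To see this, let $Y$ have mean $m$ and variance $V$, so that $\E\bar Y^2=m^2+V/B\ge\E Y^2/B$. Then
\[
\E(\bar Y-m)^4\le3V^2/B^2+4V\sup Y^2/B^3\le7(\E\bar Y^2)^2 .
\]
Hence $\E\bar Y^4\le8m^4+56(\E\bar Y^2)^2\le64(\E\bar Y^2)^2$, and \eqref{eq:pz} is the Paley--Zygmund inequality.

\subsection{Two coupled runs cannot both keep a small loss}\label{app:couple}
If $Q(\theta)>H$ there is nothing to prove. So assume $Q(\theta)\le H$, which gives $\E_ns^2\le H$.

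\paragraph{The starting points.} Let $\vartheta_0$ be the result of one SGD step from $\theta$. Define a second point $\vartheta_0'$ and a scale $\nu$ as follows.
\begin{itemize}
\item If $(\E_nZ)^2\le\frac12\E_nZ^2$, let $\vartheta_0'$ be an independent copy of $\vartheta_0$, and let $\nu=\eta\rho/\sqrt B$.
\item Otherwise, let $\vartheta_0'=\theta$ and $\nu=\eta\rho$.
\end{itemize}
Put $D_0=\vartheta_0'-\vartheta_0$. In the first case $v^\top D_0/\eta$ is a mean of $B$ copies of $Z-Z'$, where $Z'$ is an independent copy of $Z$ under $\PP_n$. In the second case it is a mean of $B$ copies of $Z$. In both cases \eqref{eq:Z} gives $\E(v^\top D_0)^2\gtrsim\nu^2$, and \eqref{eq:pz} applies because $B\ge H^{10}$. Together with $\E_n\norm{s\nabla f_\theta}^2\le H\rho^2$, this shows that
\begin{equation}\label{eq:seed}
\E\norm{D_0}\le\sqrt{2H}\,\nu,\qquad |v^\top D_0|\gtrsim\nu\ \text{ with probability at least }1/256 .
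\end{equation}

Run SGD from both points for $J=K-1$ steps, with the same fresh batches. Let $D_t=\vartheta_t'-\vartheta_t$, and let $\tau$ be the first $t$ with $\max\{Q(\vartheta_t),Q(\vartheta_t')\}>H$. Each of the sequences $(\vartheta_t)_{t<J}$ and $(\vartheta'_t)_{t<J}$ has the law of a segment of $(\theta_t)_{t<K}$. It therefore suffices to show that $\PP(\tau<J)\ge1/512$.

All these points lie in $\cone$, have norm at most $2\rho$, and are within distance $\lesssim\eta H\rho$ of $\theta$. By \eqref{eq:t2}, any two of them (including $\theta$) have gradients satisfying
\begin{equation}\label{eq:close}
\E_n\norm{\nabla f-\nabla f'}^2\lesssim H^{-8}\rho^2 .
\end{equation}

\paragraph{The difference evolves almost linearly.} Fix $t<\min\{\tau,J\}$ and condition on the past. Let $f,r,s$ refer to $\vartheta_t$, and $f',r',s'$ to $\vartheta_t'$. Set $\psi=s'\nabla f'-s\nabla f$ and $\Phi=I-\eta G$. Then
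\[
D_{t+1}=\Phi D_t+e_t,\qquad e_t=-\eta(\hat\E_t\psi-\E_n\psi)-\eta(\E_n\psi-GD_t).
\]
By \eqref{eq:basic}, $|s'-s|\le|r'-r|\le2\rho\norm{D_t}$. So $\norm\psi\le4\rho^2\norm{D_t}+H\norm{\nabla f'-\nabla f}$, and \eqref{eq:close} gives
\[
\E\norm{\hat\E_t\psi-\E_n\psi}\le\sqrt{\E_n\norm\psi^2/B}\lesssim\big(\rho^2\norm{D_t}+H^{-3}\rho\big)/\sqrt B .
\]
For the mean, let $R=f'-f-D_t^\top\nabla f$ and write
\begin{align*}
\E_n\psi-GD_t={}&\E_n[s'(\nabla f'-\nabla f)]+\E_n\big[\big((s'-s)-(r'-r)\big)\nabla f\big]\\
&+\E_n[R\,\nabla f]+(G(\vartheta_t)-G)D_t .
\end{align*}
We bound the norms of the four terms in turn.
\begin{itemize}
\item The first is at most $H(2M\norm{D_t}+2\xi\rho)$, by \eqref{eq:t1}.
\item In the second, the scalar factor is at most $|r'-r|$ in absolute value, and it vanishes unless $|r|>H$ or $|r'|>H$. Since $t<\tau$, \eqref{eq:sr} shows that this happens on at most a $2/H$ fraction of the sample. The term is at most $8\rho^2\norm{D_t}/H$.
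\item The third is $\lesssim(\eta H+\xi)\rho^2\norm{D_t}$, by \eqref{eq:t3} and $\norm{D_t}\lesssim\eta H\rho$.
\item The fourth is $\lesssim H^{-4}\rho^2\norm{D_t}$, by \eqref{eq:close}.
\end{itemize}
Let $\mu=\eta S-1\ge1+\delta$, so that $\norm\Phi=\mu$ and $\Phi v=-\mu v$. Since $\theta$ is unstable, $\eta\rho^2=N\le\eta S/\kappa\le2\mu/\kappa$. Also $\eta\rho/\sqrt B\le\nu$. Collecting the bounds, on $\{t<\tau\}$ we have
\begin{equation}\label{eq:err}
\E\big[\norm{e_t}\,\big|\,\text{past}\big]\le\gamma\,(\mu\norm{D_t}+\nu)\qquad\text{for a deterministic }\gamma\lesssim1/H .
\end{equation}

\paragraph{Exponential separation.} Define $\tilde D_0=D_0$ and $\tilde D_{t+1}=\Phi\tilde D_t+e_t\one\{t<\tau\}$. Then $\tilde D_t=D_t$ for $t\le\tau$. Let $m_t=\mu^{-t}\,\E\norm{\tilde D_t-\Phi^tD_0}$. By \eqref{eq:seed}, $\E\norm{\tilde D_t}\le\mu^t(m_t+\sqrt{2H}\nu)$, so \eqref{eq:err} gives
\[
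m_{t+1}\le m_t+\gamma\big(m_t+\sqrt{2H}\,\nu+\nu\big),\qquad m_0=0 .
\]
Hence $m_J\le((1+\gamma)^J-1)(\sqrt{2H}+1)\nu\lesssim H^{-1/2}\nu$. By Markov's inequality, $\norm{\tilde D_J-\Phi^JD_0}\le512\,\mu^Jm_J$ except with probability $1/512$. Intersecting with the event in \eqref{eq:seed}, we get with probability at least $1/512$ that
\[
\norm{\tilde D_J}\ge\mu^J\big(|v^\top D_0|-512\,m_J\big)\gtrsim(1+\delta)^J\nu\ge n^2\eta\rho/\sqrt B\ge n\eta\rho .
\]
On the other hand, if $\tau\ge J$, then $\norm{\tilde D_J}=\norm{D_J}\lesssim H\eta\rho$. As $n\ge H^{10}$, the two bounds are incompatible. Thus $\PP(\tau<J)\ge1/512$.

\subsection{At large norm a single step suffices}\label{app:onestep}
Let $D=\theta_1-\theta$ and $\bar Q=Q(\theta)+\E Q(\theta_1)$, and use the notation of App.~\ref{app:diss}. We have $\E_n[u\,D^\top\nabla f_\theta]=v^\top GD=S\,v^\top D$ and $|u|\le\rho$. Therefore
\[
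\E_n|r^+-r|\ge\frac S\rho\,|v^\top D|-\E_n|R|\ge\kappa\rho\,|v^\top D|-\E_n|R| .
\]
We take expectations of the three terms. By \eqref{eq:sr}, the left side has expectation at most $\bar Q+2$. By \eqref{eq:Z} and \eqref{eq:pz}, $\E|v^\top D|\gtrsim\eta\rho/\sqrt B$. By \eqref{eq:X} and $0\le\loss\le Q$, we have $X\le3\bar Q+3H^2N/B$, so \eqref{eq:R} and $6M\eta\le1$ give $\E\,\E_n|R|\le\bar Q+2H^2N/B$. Altogether,
\[
N/\sqrt B\lesssim\bar Q+1+H^2N/B .
\]
The last term is at most $H^{-3}N/\sqrt B$ and can be absorbed into the left side. \qed

\section{Proof of Theorem \ref{thm:bias}}\label{app:bias}
If $N(\theta_0)>M$, both claims are trivial. Otherwise fix a sample in $\good$. For $t<\tau_M$ the point $\theta_t$ is noisy by Lemma~\ref{lem:sample}(b), and $\kappa N(\theta_t)\le\kappa M\le1$. So $\theta_t$ is unstable whenever $\eta S(\theta_t)\ge2+\delta$. Since $M\le4/\kappa$, the first claim follows from Lemma~\ref{lem:count} and Markov's inequality.

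By \eqref{eq:drift}, the process $W(\theta_t)-9\eta^2t$, stopped at $\tau_M$, is a supermartingale. Up to $\tau_M$ we have $N\le M+1$, so $N\le W+1$ by \eqref{eq:WN}. Hence
\[
M\,\PP(\tau_M\le T)\le\E N(\theta_{\min\{T,\tau_M\}})\le N(\theta_0)+9\eta^2T+1\le N(\theta_0)+10\eta^2T .
\]
Adding the probability $4/n$ that $\good$ fails completes the proof. \qed

\section{Proof of Theorem \ref{thm:learn}}\label{app:learn}
Let $z$ be the parameter vector with the same hidden weights as $\theta_0$ and with output weights $h(v_i)(\sqrt\eta/k)^{1/2}$. Then $f_z(x)=\frac1k\sum_ih(v_i)\sigma(v_i^\top x)$ has mean $f^*(x)$ and variance at most $A^2/k$. Averaging over the initialization,
\begin{equation}\label{eq:comp}
\norm{\theta_0}^2=\eta^{-1/2},\qquad \E\norm{z-\theta_0}^2\le A^2\sqrt\eta,\qquad \E\loss_P(z)\le\loss^*+HA/\sqrt k .
\end{equation}

Fix the initialization and a sample in $\good$. Let $T_1=\lfloor1/(6M\eta H)\rfloor\le T$. For $t\le T_1$ we have $\norm{\theta_t}\le2\norm{\theta_0}$. Convexity of $\ell$ and \eqref{eq:t3} give
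\[
\nabla\loss(\theta_t)^\top(\theta_t-z)\ge\loss(\theta_t)-\loss(z)-3MH\norm{\theta_t-z}^2-H\xi^2\norm{\theta_0}^2 .
\]
Let $b_t=\E\norm{\theta_t-z}^2$ and $\epsilon=\min_{t<T_1}\E\loss(\theta_t)-\loss(z)-3\eta H^2\norm{\theta_0}^2$. Expanding the square in one step of SGD yields
\[
b_{t+1}\le(1+6M\eta H)\,b_t-2\eta\epsilon\qquad(t<T_1).
\]
If $\epsilon>0$, then $0\le b_{T_1}\le3b_0-2\eta T_1\epsilon$. So in all cases $\epsilon\le18MHb_0$.

Now average over all the randomness. Since $z$ is independent of the sample, $\E\loss(z)=\E\loss_P(z)$, and \eqref{eq:comp} gives
\[
\E\big[\loss(\hat\theta)\one_{\good}\big]\le\loss^*+HA/\sqrt k+CMH^2(1+A^2)\sqrt\eta .
\]
Let $\mathcal E$ be the event that $\good$ holds and $N(\theta_t)\le4/\kappa$ for all $t\le T$. As $N(\theta_0)\le1$, Step 3 of App.~\ref{app:main} shows that $\PP(\mathcal E)\ge1-5/n$. By Lemma~\ref{lem:sample}(c) and $0\le\loss^*\le1$,
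\[
\E\big[(\loss_P(\hat\theta)-\loss^*)\one_{\mathcal E}\big]\le\frac{HA}{\sqrt k}+CMH^2(1+A^2)\sqrt\eta+\frac{CM^2H}{\eta}\sqrt{\frac{\log n}{n}}+\frac5n .
\]
The excess risk is nonnegative, so Markov's inequality finishes the proof. \qed

\section{Proof of Proposition \ref{prop:depth}}\label{app:depth}
Choose finitely many disjoint closed boxes $I_l$ and values $c_l$ such that $\sum_lc_l\one_{I_l}$ is within $\varepsilon/2$ of $p$ in $L^1$. By changing this step function on a set of arbitrarily small measure, we may arrange two further properties. Each $x_j$ is interior to its own box $I_{l(j)}$, with $c_{l(j)}=y_j$. No hyperplane containing a facet of a box meets a training point.

Write $I_l=\{x:\phi_{l,m}(x)\le0\text{ for all }m\le2d\}$ with $\phi_{l,m}$ affine. For $\lambda,\omega>0$, consider the network
\[
f(x)=\sum_lc_l\,\sigma\Big(1-\frac\lambda\omega\sum_{m=1}^{2d}\sigma\big(\omega\,\phi_{l,m}(x)\big)\Big).
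\]
The function does not depend on $\omega$. As $\lambda\to\infty$, the $l$th unit of the second layer converges boundedly to $\one_{I_l}$. Fix $\lambda$ so large that $\norm{f-p}_{L^1}\le\varepsilon$ and that, at each $x_j$, every second-layer unit other than $l(j)$ has negative pre-activation. Then $f(x_j)=y_j$, and no pre-activation vanishes at a training point.

At $x_j$, the only first-layer units with a nonzero weight into unit $l(j)$ are those of the box $I_{l(j)}$, and they are inactive. So the gradient with respect to the whole first layer is zero. The remaining derivatives vanish except for three groups: the output weight of unit $l(j)$, with derivative $1$; its bias, with derivative $y_j$; and its incoming weights, with derivative $y_j$ times the vector of first-layer activations. That vector is proportional to $\omega$. Hence $\norm{\nabla f(x_j)}^2\le2+O(\omega^2)$, which is at most $3$ for small $\omega$. \qed

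\end{document}
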